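\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}

\begin{document}

\title{Secrecy over Two-Way Binary Symmetric Channels with a Nearly Noiseless Eavesdropper: Noise on a Public Link Is Free to First Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties are joined by one binary symmetric channel (BSC) in each direction, an eavesdropper listens through independent BSCs, and every channel use is counted. We study the secrecy and secret-key capacities when the legitimate crossover probabilities are fixed in $(0,1/2)$ and those of the eavesdropper tend to zero in a fixed ratio. We find the leading term of both capacities exactly when one direction is public, or when both legitimate crossover probabilities are at most $0.15$, and within a factor of two in all cases. When one direction is public, the leading term does not depend on the noise in that direction. Hence the usual practice of first converting that channel into an error-free public link can lose an arbitrarily large factor. Our scheme transmits above the Shannon capacity and lets the receiver use his own noise to read, privately, the few bits he needs. We also prove a single-letter upper bound that holds at every noise level of the eavesdropper, for interactive protocols with any fixed order of transmissions.
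\end{abstract}

\begin{IEEEkeywords}
Secrecy Capacity, Binary Symmetric Channels, Feedback, Public Discussion, Private Information Retrieval.
\end{IEEEkeywords}

\section{Introduction}

A wiretap channel used in only one direction carries no secret message once the eavesdropper's channel is less noisy than the receiver's \cite{wyner,ck}. Maurer \cite{maurer} and Ahlswede and Csisz\'ar \cite{ac} showed that an error-free public channel removes this obstacle. If the receiver and the eavesdropper listen through independent BSCs with crossover probabilities $\epsilon$ and $\delta$, the secret-key capacity becomes
\begin{equation}\label{eq:maurer}
R_M(\epsilon,\delta)=h(\epsilon*\delta)-h(\epsilon),
\end{equation}
where $h$ is the binary entropy function and $\epsilon*\delta=\epsilon+\delta-2\epsilon\delta$.

A physical system has no free public channel. Amariucai and Wei \cite{aw} therefore considered two parties, Alice and Bob, who have only one BSC in each direction, both overheard by Eve, and who pay for every channel use. In their scheme Bob sends random bits. Alice adds a wiretap codeword to what she received and returns the sum under an error-correcting code. This code turns the forward BSC into an error-free public link whose rate is the capacity $C_{AB}$, so that \eqref{eq:maurer} is multiplied by $C_{AB}/(1+C_{AB})$. The attraction of the scheme is that any positive error probability at Eve suffices, however small. How much secrecy the model really allows was not determined, and \cite{aw} poses the problem of an upper bound for imperfect public channels.

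Related feedback schemes and bounds appear in \cite{gunduz,he,bassi,hayashi}. The closest later work is by Ahmadi and Safavi-Naini \cite{asn}, who treat a general pair of broadcast channels. Their upper bound is the larger of the two values of \eqref{eq:maurer}, so it charges nothing for discussion. When Eve has the better channel in both directions, their lower bound again uses one channel as an error-free public link, now combined with the rate-limited key agreement of \cite{cn}. For stochastically degraded channels, a capacity formula is obtained in \cite{asn2} under the restriction that one party sends only i.i.d.\ symbols. We call a protocol \emph{separated} if it uses one of the channels only as an error-free public link.

We show that separation can be very far from optimal. A noisy channel has a property that an error-free link lacks: an observer of its input does not know what the receiver obtained. This is the basis of oblivious transfer from noise \cite{crepeau}. It is also known that side information hidden from a server reduces the download in private information retrieval \cite{kadhe}. We combine these two ideas. Bob's feedback is made sparse, so that he needs only a few entries of Alice's reply. Alice sends the reply at almost one bit per channel use, and Bob cannot decode it. He nevertheless recovers the entries he needs, without revealing which ones they are.

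The main results are listed below. The legitimate crossover probabilities are fixed in $(0,1/2)$, and ``leading term'' refers to the limit in which Eve's crossover probabilities tend to zero in a fixed ratio.
\begin{itemize}
\item If one direction is public, meaning that Eve sees its input, we determine the leading term of the secrecy capacity. It is the same as if that direction were noiseless. Every separated use of that direction is strictly worse, and the ratio is unbounded as its capacity tends to zero.

\item If Eve is noisy in both directions, we determine the leading term under a condition that holds whenever both legitimate crossover probabilities are at most $0.15$. For identical directions it then equals the leading term of \eqref{eq:maurer}, which is more than twice that of \cite{aw}. Without the condition we determine it within a factor of two.

\item We prove an upper bound that needs no limit. It never exceeds the bound of \cite{asn}, and it is strictly smaller whenever the two directions have different values of \eqref{eq:maurer}.

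\item As the kernel of the scheme, we show that an entry of a long random table can be read privately, with small error probability, using about one BSC symbol per table bit and a negligible amount of error-free communication. This holds for every crossover probability in $(0,1/2)$.
\end{itemize}

Section \ref{s:model} gives the model and the main theorem. Section \ref{s:kernel} constructs the kernel, and Section \ref{s:scheme} builds the secrecy scheme on it. The upper bound is proved in Section \ref{s:upper} and is applied to separated protocols in Section \ref{s:sep}. Section \ref{s:concl} concludes.

\section{The Model and the Main Result}\label{s:model}

\subsection{The Channel Model}

We keep the channel notation of \cite{aw}. In a forward use, Alice sends a bit $X$, Bob receives $X\oplus N$ and Eve receives $X\oplus M$, with $N\sim\Ber(\epsilon_f)$ and $M\sim\Ber(\delta_f)$. In a backward use Bob is the sender, and the parameters are $\epsilon_b$ and $\delta_b$. All noise bits are independent, and Eve is passive. We assume $\epsilon_f,\epsilon_b\in(0,1/2)$ and $\delta_f,\delta_b\in[0,1/2)$. Logarithms are binary. We write
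\[
C_{AB}=1-h(\epsilon_f),\qquad C_{BA}=1-h(\epsilon_b),\qquad C_{\min}=\min\{C_{AB},C_{BA}\}.
\]

A protocol of length $n$ has $n_f$ forward and $n_b=n-n_f$ backward uses, interleaved in any order fixed in advance. The parties have independent private randomness. Each input may depend on the sender's randomness and on everything the sender has received.

\begin{defi}
A key rate $R$ is achievable if there are protocols with $n\to\infty$ in which Alice and Bob output $K_A,K_B\in\{0,1\}^{\lfloor nR\rfloor}$ such that
\[
\Pr\{K_A\ne K_B\}\to0,\qquad \|P_{K_A\mathbf Z}-\mathrm{Unif}\times P_{\mathbf Z}\|_{TV}\to0,
\]
where $\mathbf Z$ is all that Eve receives. The supremum of these rates is the secret-key capacity $C_K$. The secrecy capacity $C_S$ is defined in the same way, with $K_A$ a uniform message handed to Alice at the start.
\end{defi}

A key can serve as a one-time pad, and the ciphertext can be sent with a channel code. Hence, for messages in either direction,
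\begin{equation}\label{eq:cs}
\frac{C_K}{1+C_K/C_{\min}}\le C_S\le C_K .
\end{equation}

Besides the channel coding and rate-distortion theorems, we use three standard facts \cite{ckbook,bbcm}. In each, $(V^J,Z^J)$ is i.i.d.\ over finite alphabets and $J\to\infty$.
\begin{itemize}
\item[(F1)] If $\rho>H(V|Z)$, some function of $V^J$ with at most $J\rho$ bits determines $V^J$, together with $Z^J$, with probability tending to one.
\item[(F2)] If $V$ is binary and $Z$ is constant, this function can be taken linear over $GF(2)$.
\item[(F3)] Let $F$ be a function of $V^J$ with at most $J\rho$ bits, and let $\rho+\rho'<H(V|Z)$. For any length up to $J\rho'$, there is a function of $V^J$ of that length which is asymptotically uniform and independent of $(Z^J,F)$ in total variation.
\end{itemize}

\subsection{The Leading Term of the Capacity}

For $\epsilon\in(0,1/2)$ and $p\in[0,1]$, put
\[
\Lambda=\frac{1-\epsilon}{\epsilon},\qquad d_\epsilon=(1-2\epsilon)\log\Lambda,\qquad
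\chi(p)=-\log\Big(p\Lambda+\frac{1-p}{\Lambda}\Big).
\]
Then $R_M(\epsilon,\delta)=d_\epsilon\delta+O(\delta^2)$. We write $D(p\|p')$ for the divergence between Bernoulli laws, so that $d_\epsilon=D(\epsilon\|1-\epsilon)$. For $R\ge0$, let $\mathcal P_\epsilon(R)$ be the set of random variables $P$ with values in $[0,1]$ such that $\E P=\epsilon$ and $\E D(P\|\epsilon)\le R$. Define
\begin{equation}\label{eq:phi}
\varphi_\epsilon(R)=\max_{P\in\mathcal P_\epsilon(R)}\E\chi(P).
\end{equation}
One may think of $P$ as the posterior of a noise bit given a description of rate $R$. Subscripts $f$ and $b$ indicate that the parameters of that direction are used. The next proposition is proved in Appendix \ref{a:phi}.

\begin{prop}\label{p:phi}
The maximum in \eqref{eq:phi} is attained by a $P$ with finitely many values. The function $\varphi_\epsilon$ is concave and continuous, and
\[
d_\epsilon\min\{1,R/h(\epsilon)\}\le\varphi_\epsilon(R)\le\min\{d_\epsilon,\ \tfrac14(\Lambda^2-1)^2R\}.
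\]
\end{prop}

Let $\delta_f=\alpha_f\delta$ and $\delta_b=\alpha_b\delta$, with $\delta\to0$. Exchanging the names of Alice and Bob does not change $C_K$. In view of \eqref{eq:cs}, we may therefore assume $\alpha_bd_b\ge\alpha_fd_f$.

\begin{thm}\label{t:main}
Fix $\epsilon_f,\epsilon_b\in(0,1/2)$, $\alpha_f\ge0$ and $\alpha_b>0$ with $\alpha_bd_b\ge\alpha_fd_f$. Let
\begin{align}
\overline\Gamma&=\max_{0\le R\le h(\epsilon_b)}\frac{\alpha_b\varphi_b(R)+\alpha_fd_fR}{1+R},\label{eq:up}\\
\underline\Gamma&=\max_{0\le R\le h(\epsilon_b)}\frac{\alpha_b\varphi_b(R)+\alpha_fd_f\min\{R,\,C_{BA}/h(\epsilon_f)\}}{1+R}.\label{eq:low}
\end{align}
Then
\begin{equation}\label{eq:main}
\underline\Gamma\le\liminf_{\delta\to0}\frac{C_S}{\delta}\le\limsup_{\delta\to0}\frac{C_K}{\delta}\le\overline\Gamma\le\big(1+h(\epsilon_b)\big)\underline\Gamma .
\end{equation}
If $\alpha_f=0$, or if
\begin{equation}\label{eq:cond}
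h(\epsilon_b)\big(1+h(\epsilon_f)\big)\le1,
\end{equation}
then $C_S$ and $C_K$ both equal $\overline\Gamma\delta+o(\delta)$.
\end{thm}

The lower bound is proved in Section \ref{s:scheme} and the upper bound in Section \ref{s:upper}. The other claims are immediate. For $R\le h(\epsilon_b)$, Proposition \ref{p:phi} gives $\alpha_fd_fR\le\alpha_bd_bR\le h(\epsilon_b)\alpha_b\varphi_b(R)$, which yields the last inequality in \eqref{eq:main}. The expressions \eqref{eq:up} and \eqref{eq:low} agree if $\alpha_f=0$, and under \eqref{eq:cond} the minimum in \eqref{eq:low} always equals $R$.

Condition \eqref{eq:cond} holds if $\epsilon_f,\epsilon_b\le0.15$. It also holds for every $\epsilon_f$ if $\epsilon_b\le0.11$. The variable $R$ is the ratio $n_f/n_b$. Channel coding would allow a description of rate only $C_{AB}R$ per backward use, whereas the theorem has $\varphi_b(R)$.

\section{The Kernel: Private Reading above Capacity}\label{s:kernel}

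Alice holds a uniform table $\mathbf U=(U_1,\dots,U_T)$ of $m$-bit entries. Bob holds an index $c\in\{0,1,\dots,T\}$, where $c=0$ means that he wants nothing. In a \emph{reading protocol}, Alice first sends a word $\mathbf X$ of $n_0$ bits, a randomized function of $\mathbf U$, over a BSC. Three error-free messages $\Pi=(\Pi_1,\Pi_2,\Pi_3)$ follow: a function $\Pi_1$ of $\mathbf X$ from Alice, a query $\Pi_2$ from Bob, and a function $\Pi_3$ of $(\mathbf U,\Pi_2)$ from Alice.

\begin{thm}\label{t:read}
Fix a crossover probability $\epsilon\in(0,1/2)$, an integer $m\ge1$ and $\xi>0$. There are arbitrarily large $T$ for which some reading protocol has the following properties.
\begin{enumerate}
\item $Tm\le n_0\le(1+\xi)Tm$, and $\Pi$ has at most $\xi Tm$ bits.
\item For each $c\ge1$, Bob outputs $U_c$ with probability at least $1-\xi$.
\item For each $c$, the query is uniform and independent of $(\mathbf U,\mathbf X)$. For $c=0$, Bob draws it without looking at anything he received.
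\end{enumerate}
In particular, the law of $(\mathbf X,\Pi)$ given $\mathbf U$ does not depend on $c$.
\end{thm}

\begin{IEEEproof}
Write channel symbols as $\pm1$. The parameters are an integer $k\ge5$, a number $\tau>0$, an odd integer $s$, integers $w$ and $r$, and a power of two $q$. They will be chosen in this order. Terms $o(1)$ vanish as $r\to\infty$ and do not depend on $q$.

\emph{Step 1: signs that nearly determine a row.}
Let $L=ks$. For $x,a_1,\dots,a_L\in\{\pm1\}^s$, put $\sigma_j(x)=\mathrm{sign}\langle x,a_j\rangle$. We claim that the $a_j$ can be chosen so that, for uniform $x$,
\begin{equation}\label{eq:signs}
H(\sigma_1(x),\dots,\sigma_L(x))\ge s\big(1-h(e^{-k/6})\big).
\end{equation}
Draw the $a_j$ independently and uniformly, and let $\Sigma_s$ be a sum of $s$ independent uniform signs. For fixed $x$ and $i$, the variables $\sigma_j(x)a_{j,i}x_i$, $j=1,\dots,L$, are i.i.d.\ signs. By symmetry their mean is $\E|\Sigma_s|/s$. H\"older's inequality gives
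\[
\E|\Sigma_s|\ge(\E\Sigma_s^2)^{3/2}(\E\Sigma_s^4)^{-1/2}\ge\sqrt{s/3}.
\]
By Hoeffding's inequality, the sign of $\sum_j\sigma_j(x)a_{j,i}$ fails to equal $x_i$ with probability at most $e^{-L/(6s)}=e^{-k/6}$. Fix $a_j$ for which this holds on average over $x$ and $i$. Fano's inequality and the concavity of $h$ give \eqref{eq:signs}.

\emph{Step 2: storing data in a block.}
A \emph{block} $\mathbf x$ consists of $r$ rows $x^1,\dots,x^r\in\{\pm1\}^s$. Let $\boldsymbol\sigma_j(\mathbf x)=(\sigma_j(x^1),\dots,\sigma_j(x^r))$, and let $H_j=H(\sigma_j|\sigma_1,\dots,\sigma_{j-1})$ for one uniform row. Let $m_j$ be the largest multiple of $m$ not exceeding $r\max\{H_j-\tau,0\}$.

For uniform $\mathbf x$, (F3) provides functions $f_j$ with $m_j$ output bits such that $f_j(\boldsymbol\sigma_j)$ is within $o(1)$ of being uniform and independent of $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_{j-1}$. By the triangle inequality,
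\[
f(\mathbf x)=\big(f_1(\boldsymbol\sigma_1(\mathbf x)),\dots,f_L(\boldsymbol\sigma_L(\mathbf x))\big)
\]
is within $o(1)$ of uniform on $m_*=\sum_jm_j$ bits. By \eqref{eq:signs},
\begin{equation}\label{eq:mstar}
1\ge\frac{m_*}{rs}\ge1-h(e^{-k/6})-k\tau-o(1).
\end{equation}

Alice encodes a string $u$ of $m_*$ bits as a uniformly chosen $\mathbf x\in f^{-1}(u)$, or as a fixed block if this set is empty. For uniform $u$, the pair $(u,\mathbf x)$ is within $o(1)$ in total variation of $(f(\mathbf x'),\mathbf x')$ with $\mathbf x'$ uniform. We call the $m_j$ bits of $u$ that correspond to $f_j$ its \emph{$j$th piece}.

The table is cut into $wq$ such strings, so $Tm=wqm_*$ and each entry lies within one piece. The strings are encoded independently. The blocks form $w$ lines of $q$ blocks each, and together they make up $\mathbf X$. Thus $n_0=wqrs$.

\emph{Step 3: a rare event that is independent of the input.}
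Fix $j$ and a transmitted block $\mathbf x$, and let $t_i=\langle x^i,a_j\rangle$. Call the received block \emph{aligned} if each of its rows equals $a_j$ or $-a_j$. Row $i$ is received as $\pm a_j$ with probability $(\epsilon(1-\epsilon))^{s/2}\Lambda^{\pm t_i/2}$. The probability of alignment is therefore
\[
A_j(\mathbf x)=p_*\prod_{i=1}^r\big(\Lambda^{t_i/2}+\Lambda^{-t_i/2}\big)\ge p_*,
\qquad p_*=(\epsilon(1-\epsilon))^{rs/2}.
\]
It depends only on the histogram of the $|t_i|$, so it takes at most $(r+1)^s$ values. Alice includes it in $\Pi_1$, for every block and every $j$. Bob \emph{accepts} an aligned block with probability $p_*/A_j(\mathbf x)$ and rejects all other blocks. A block is then accepted with probability exactly $p_*$, whatever was sent.

Given $\mathbf x$ and acceptance, the signs of the $r$ received rows are independent. The $i$th differs from $\sigma_j(x^i)$ with probability $1/(1+\Lambda^{|t_i|})$. Acceptance does not change the law of $(u,\mathbf x)$. For uniform $\mathbf x$, the sign errors are therefore i.i.d.\ with probability
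\[
\theta_s=\E\frac1{1+\Lambda^{|\Sigma_s|}},
\]
which tends to zero as $s\to\infty$.

By (F2), a linear syndrome of at most $r(h(\theta_s)+\tau)$ bits identifies the error pattern with probability $1-o(1)$. Alice includes the syndrome of $\boldsymbol\sigma_j(\mathbf x)$, viewed as a binary vector, in $\Pi_1$ for every block and every $j$. Bob corrects the signs and applies $f_j$. By Step 2, conditionally on acceptance he obtains the $j$th piece of $u$ with probability $1-o(1)$.

\emph{Step 4: the query.}
This step adapts the partition-and-code scheme of \cite{kadhe}. Index the blocks of each line by $\mathbb Z_q$, and let $u_{l,b}$ be the string stored in line $l$ at position $b$. Suppose that entry $c$ lies in the $j$th piece of $u_{l_0,b_{l_0}}$.

In every line $l\ne l_0$, Bob applies Step 3 with this $j$ and picks $b_l$ uniformly among the accepted positions. If there is none, he picks $b_l$ uniformly in $\mathbb Z_q$. Given $(\mathbf U,\mathbf X)$, the acceptance indicators are i.i.d. These $b_l$ are therefore independent and uniform. Bob draws a uniform $z\in\mathbb Z_q$ and sends
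\[
\Pi_2=(v_1,\dots,v_w),\qquad v_l=b_l-z .
\]
Given $(\mathbf U,\mathbf X)$, this query is uniform on $\mathbb Z_q^w$. If $c=0$, he sends a fresh uniform query. This proves property 3.

Alice's answer $\Pi_3$ lists $\bigoplus_lu_{l,v_l+z'}$ for all $z'\in\mathbb Z_q$. The sum with $z'=z$ is $\bigoplus_lu_{l,b_l}$. Bob removes from its $j$th piece the $w-1$ pieces found in Step 3, and reads $U_c$.

The blocks are i.i.d., and Bob's selection depends only on the acceptance indicators and fresh randomness. A selected accepted block thus has the law of a single block conditioned on acceptance. His error probability is at most
\begin{equation}\label{eq:err}
w\big[(1-p_*)^q+o(1)\big].
\end{equation}

\emph{Step 5: the parameters.}
Divided by $Tm$, the lengths of $\Pi_1$, $\Pi_2$ and $\Pi_3$ are at most
\[
\frac{rs}{m_*}\big(kh(\theta_s)+k\tau+o(1)\big),\qquad\frac{\log q}{qm_*},\qquad\frac1w .
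\]
Choose $k$ to make $h(e^{-k/6})$ small. Then choose $\tau$ and $s$ to make $k\tau$ and $kh(\theta_s)$ small. Finally take $w$, $r$ and $q$ large, in this order. Properties 1 and 2 follow from \eqref{eq:mstar} and \eqref{eq:err}.
\end{IEEEproof}

\begin{rem}
Bob never learns the table, so there is no conflict with the channel coding theorem. In the noisy retrieval model of \cite{banawan}, the bounds depend on the channels only through their capacities. There the query precedes all transmissions, whereas ours depends on noise that has already occurred. Keeping only those received words that are exactly codewords is the device of \cite{maurer,crepeau}. Steps 1--3 make acceptance independent of the input and, at the same time, bring the rate close to one.
\end{rem}

\section{The Secrecy Scheme}\label{s:scheme}

\subsection{The Unscaled Rate}

We need two more tools. The first compresses noise into an exactly uniform string that remains sensitive to a single flip of the channel input. Let $\mathbf e_i$ be the $i$th unit vector, and let $\mathbf e_0=\mathbf 0$. The proof is in Appendix \ref{a:quant}.

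\begin{prop}\label{p:quant}
For $R,\eta>0$ there are integers $\ell,m$ with $R\le m/\ell\le R+\eta$, and a randomized map $\psi:\{0,1\}^\ell\to\{0,1\}^m$, with the following property. Let $\mathbf N$ be i.i.d.\ $\Ber(\epsilon_b)$, and let $Q_i$ be the law of $\psi(\mathbf N\oplus\mathbf e_i)$. Then $Q_0$ is uniform, each $Q_i$ has full support, and
\[
\sum_{i=1}^\ell D(Q_0\|Q_i)\ge\ell\big(\varphi_b(R)-\eta\big).
\]
\end{prop}

The second tool lets Bob use one received symbol for two purposes. It is an instance of the extremality of randomized response \cite{kov}.

\begin{prop}\label{p:split}
For each $\epsilon_1\in(\epsilon_f,1/2)$ there is $\epsilon_2\in(0,1/2)$ such that Bob can turn the output of a BSC$(\epsilon_f)$ into the outputs of a BSC$(\epsilon_1)$ and a BSC$(\epsilon_2)$ with the same input and independent noises.
\end{prop}

\begin{IEEEproof}
Define $\epsilon_2$ by $\frac{1-\epsilon_1}{\epsilon_1}\cdot\frac{1-\epsilon_2}{\epsilon_2}=\frac{1-\epsilon_f}{\epsilon_f}$. Let $P_x$ be the desired law of the pair for input $x$. Then $\epsilon_fP_{1-x}\le(1-\epsilon_f)P_x$ pointwise. On receiving $y$, Bob can therefore sample from the law $[(1-\epsilon_f)P_y-\epsilon_fP_{1-y}]/(1-2\epsilon_f)$. Averaging over $y$ given $x$ yields $P_x$.
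\end{IEEEproof}

The second output is very weak when $\epsilon_1$ is close to $\epsilon_f$. This does no harm, because the rate in Theorem \ref{t:read} does not depend on the crossover probability.

Fix $R>0$ and $\eta\in(0,C_{BA})$. The following choices do not depend on $\delta$. Take $\ell,m,\psi$ from Proposition \ref{p:quant}. Put $\bar Q_i=(\kappa Q_i+Q_0)/(\kappa+1)$, with $\kappa$ so large that
\begin{equation}\label{eq:kappa}
\sum_{i=1}^\ell D(Q_0\|\bar Q_i)\ge\ell\big(\varphi_b(R)-2\eta\big).
\end{equation}
Choose $0<\xi\le\min\{\eta,1/4\}$ with
\begin{equation}\label{eq:xi}
\kappa\big[h(2\xi)+3\xi m\big]\le\eta .
\end{equation}
Take $\epsilon_1\le\epsilon_f+\eta$ and $\epsilon_2$ as in Proposition \ref{p:split}. Apply Theorem \ref{t:read} to $(\epsilon_2,m,\xi)$, with $T\ge1/\eta$. Finally, put
\begin{equation}\label{eq:n1}
n_1=\Big\lfloor\min\Big\{Tm,\ \frac{T\ell(C_{BA}-\eta)}{h(\epsilon_1)}\Big\}\Big\rfloor\le n_0 .
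\end{equation}

For small $\delta$, a \emph{frame} consists of the following steps. For the moment, $\Pi$ travels over an error-free public channel.
\begin{enumerate}
\item Bob draws $S\in\{0,\dots,T\ell\}$ with $\Pr\{S=i\}=\kappa\delta_b$ for every $i\ge1$. He sends $\mathbf e_S$ in $T\ell$ backward uses.
\item Alice cuts her received word into $T$ cells of length $\ell$ and applies $\psi$ independently to each, obtaining $\mathbf W$. She draws an independent uniform $\mathbf V$ of $Tm$ bits and forms the table $\mathbf U=\mathbf V\oplus\mathbf W$.
\item Alice computes the word $\mathbf X^\circ$ of the reading protocol. She privately draws $\Xi\sim\Ber(\xi)$. She sends $\mathbf X=\mathbf X^\circ$ if $\Xi=0$, and a fresh uniform word $\mathbf X$ if $\Xi=1$. Bob splits what he receives into $\mathbf Y_1$ and $\mathbf Y_2$ by Proposition \ref{p:split}.
\item They exchange $\Pi$, with Alice acting as if she had sent $\mathbf X^\circ$. Bob uses only $\mathbf Y_2$ as his channel output. His index $c$ is the cell that contains position $S$, and $c=0$ if $S=0$.
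\end{enumerate}
Step 2 is the addition used in \cite{maurer,aw}. The occasional uniform word in step 3 prevents Eve from using $\Pi_1$ to correct her own errors.

Let $\mathbf Y'$ consist of the first $n_1$ bits of $\mathbf Y_1$. Let $\sA$ and $\sB$ be the views of Alice and Bob in the frame, and let $\sE=(\mathbf Z_b,\mathbf Z_f,\Pi)$ be Eve's view. The key will be extracted from $(\mathbf V,\mathbf Y')$, at the unscaled rate
\begin{align}
R_u&=H(\mathbf V,\mathbf Y'|\sE)-H(\mathbf V|\sB)-H(\mathbf Y'|\sA)\nonumber\\
&=\big[I(\mathbf V;\sB)-I(\mathbf V;\sE)\big]+\big[H(\mathbf Y'|\sE,\mathbf V)-H(\mathbf Y'|\sA)\big]\label{eq:ru}
\end{align}
bits per frame.

\begin{prop}\label{p:ru}
With the above choices,
\[
\liminf_{\delta\to0}\frac{R_u}{\delta}\ge\alpha_bT\ell\big(\varphi_b(R)-3\eta\big)+\alpha_fn_1d_{\epsilon_1}.
\]
\end{prop}

\begin{IEEEproof}
The alphabets are fixed, and constants in $O(\cdot)$ may depend on every parameter except $\delta$. The table $\mathbf U$ is uniform and independent of $(S,\mathbf W,\mathbf Z_b)$.

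\emph{Bob's information.}
Condition on $S$ being the $i$th position of cell $c$. Then $W_c\sim Q_i$, so $I(V_c;U_c)=m-H(Q_i)=D(Q_i\|Q_0)$. Bob's estimate of $U_c$ is wrong with probability at most $2\xi$. Since $\mathbf V$ is independent of $S$, Fano's inequality gives
\begin{equation}\label{eq:bob}
I(\mathbf V;\sB)\ge\kappa\delta_bT\sum_{i=1}^\ell\big[D(Q_i\|Q_0)-h(2\xi)-2\xi m\big].
\end{equation}

\emph{Eve's information.}
Given $\Xi=0$, Theorem \ref{t:read} shows that $(\mathbf Z_f,\Pi)$ is conditionally independent of $(\mathbf V,S,\mathbf Z_b)$ given $\mathbf U$. Given $\Xi=1$, we still have the Markov chain $\mathbf V\to(\mathbf U,S)\to\sE$. Moreover, $\Xi$ is independent of $\mathbf V$, and
\[
I(\mathbf V;\mathbf U,S)=\kappa\delta_bT\sum_{i=1}^\ell D(Q_i\|Q_0)\le\kappa\delta_bT\ell m .
\]
Therefore
\begin{equation}\label{eq:eve}
I(\mathbf V;\sE)\le I(\mathbf V;\mathbf U,\mathbf Z_b)+\xi\kappa\delta_bT\ell m .
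\end{equation}

The first term equals $Tm-H(\mathbf W|\mathbf Z_b)=\E D(P_{\mathbf W|\mathbf Z_b}\|Q_0^{\otimes T})$. Words $\mathbf Z_b$ of weight at least two have total probability $O(\delta^2)$. Given $\mathbf Z_b=\mathbf 0$, the event $S\ne0$ has probability $O(\delta^2)$, so by convexity the divergence is $O(\delta^2)$.

Each word $\mathbf e_i$ with $i\ge1$ has probability $(\kappa+1)\delta_b+O(\delta^2)$. Given this word, the probabilities of $S=i$ and $S=0$ tend to $\kappa/(\kappa+1)$ and $1/(\kappa+1)$. Hence
\begin{equation}\label{eq:eve2}
I(\mathbf V;\mathbf U,\mathbf Z_b)=(\kappa+1)\delta_bT\sum_{i=1}^\ell D(\bar Q_i\|Q_0)+o(\delta).
\end{equation}
Expanding the divergences shows that
\[
\kappa D(Q_i\|Q_0)-(\kappa+1)D(\bar Q_i\|Q_0)=\kappa D(Q_i\|\bar Q_i)+D(Q_0\|\bar Q_i)\ge D(Q_0\|\bar Q_i).
\]
Combine this with \eqref{eq:kappa}, \eqref{eq:xi} and \eqref{eq:bob}--\eqref{eq:eve2}. The first bracket of \eqref{eq:ru} is then at least $\delta_bT\ell(\varphi_b(R)-3\eta)-o(\delta)$.

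\emph{The forward noise.}
The query uses only $\mathbf Y_2$, so $\mathbf Y_1\oplus\mathbf X$ is independent of $(\sA,\sE,S)$. Thus $H(\mathbf Y'|\sA)=n_1h(\epsilon_1)$. With $G=(\mathbf V,S,\mathbf Z_b,\Pi)$, the second bracket of \eqref{eq:ru} is at least
\begin{equation}\label{eq:fw}
H(\mathbf Y'|G,\mathbf Z_f)-n_1h(\epsilon_1)=\E D\big(P_{\mathbf Y'|\mathbf X}\,\|\,P_{\mathbf Y'|G,\mathbf Z_f}\big).
\end{equation}

When $S=0$, the query ignores the channel output, so $G$ carries no information about $\Xi$ or the fresh word. On this event $\Pr\{\mathbf X=\mathbf x|G\}\ge\xi2^{-n_0}$ for every $\mathbf x$. Eve's forward noise is independent of $(\mathbf X,G)$. Bayes' rule therefore gives $\Pr\{\mathbf X\ne\mathbf Z_f|G,\mathbf Z_f\}=O(\delta)$, uniformly on $\{S=0\}$.

For each $1\le i\le n_1$, the event $\{S=0,\ \mathbf Z_f=\mathbf X\oplus\mathbf e_i\}$ has probability $\delta_f(1-O(\delta))$. On it, the divergence in \eqref{eq:fw} is $D(\epsilon_1\|1-\epsilon_1)+O(\delta)$. These events are disjoint, and divergences are nonnegative. So \eqref{eq:fw} is at least $n_1\delta_fd_{\epsilon_1}-o(\delta)$.
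\end{IEEEproof}

\subsection{The Overall Secrecy Rate}

We now remove the public channel and count every channel use.

\begin{prop}\label{p:overall}
For all sufficiently small $\delta$,
\[
C_K\ge\frac{R_u}{T\ell+Tm(1+\xi+2\xi/C_{\min})}.
\]
\end{prop}

\begin{IEEEproof}
Take $\delta$ so small that $H(S)<T\ell\eta/2$. We may assume $R_u>0$. Fix $0<\zeta<\min\{R_u/3,\,T\ell\eta/2\}$.

\emph{An ideal stage.}
Run $J$ independent frames in parallel. By (F1), Bob can recover $\mathbf V^J$ from $\sB^J$ and a function $F_A(\mathbf V^J)$ of at most $J(H(\mathbf V|\sB)+\zeta)$ bits. Likewise, Alice can recover $(\mathbf Y')^J$ from $\sA^J$ and a function $F_B((\mathbf Y')^J)$ of at most $J(n_1h(\epsilon_1)+\zeta)$ bits. By (F3), they can then compute a key of $\lfloor J(R_u-3\zeta)\rfloor$ bits that is asymptotically uniform and independent of $(\sE^J,F_A,F_B)$.

The long message $F_A$ need not be sent. The error probability and the total variation distance are both averages over its value. Hence there is a value $f_A$ given which their sum tends to zero. Since $\mathbf V^J$ is private randomness that Alice can draw at the start, she may draw it conditionally on $F_A=f_A$. This value becomes a constant of the protocol. We call the result, with $\Pi^J$ and $F_B$ delivered publicly and without error, an ideal stage.

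\emph{Delivering $\Pi^J$.}
Each of its three rounds is sent with a channel code of rate at least $C_{\min}/2$ and vanishing maximal error probability. This costs at most $2\xi Tm/C_{\min}$ uses per frame.

\emph{Delivering $F_B$.}
Run $J'$ stages one after another. The message $F_B$ of one stage is carried by step 1 of the next. Bob adds a codeword $\mathbf c(F_B)$ to $(\mathbf e_{S_1},\dots,\mathbf e_{S_J})$, and Alice decodes the codeword and subtracts it. She faces an additive channel that is memoryless from frame to frame. By \eqref{eq:n1}, its capacity per frame is at least
\[
T\ell C_{BA}-H(S)>n_1h(\epsilon_1)+\zeta .
\]
A code with vanishing maximal error probability therefore exists. The message $F_B$ of the last stage is sent by itself, in $JT\ell$ further uses.

Fix $J'$ and let $J\to\infty$. Outside the event of a channel decoding error, whose probability vanishes, the protocol coincides with $J'$ independent ideal stages. Eve's observations can then be generated from her ideal views, because those contain $\Pi^J$ and $F_B$. The concatenated key is thus reliable and secret. Letting $J'\to\infty$ and $\zeta\to0$ gives the stated rate.
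\end{IEEEproof}

Propositions \ref{p:ru} and \ref{p:overall} yield
\[
\liminf_{\delta\to0}\frac{C_K}{\delta}\ge
\frac{\alpha_b(\varphi_b(R)-3\eta)+\alpha_fd_{\epsilon_1}n_1/(T\ell)}{1+(m/\ell)(1+\xi+2\xi/C_{\min})}.
\]
As $\eta\to0$, we have $\xi\to0$, $m/\ell\to R$, $\epsilon_1\to\epsilon_f$ and $n_1/(T\ell)\to\min\{R,C_{BA}/h(\epsilon_f)\}$. Maximizing over $R$ and using \eqref{eq:cs} proves the lower bound in Theorem \ref{t:main}.

\section{The Upper Bound}\label{s:upper}

For given $(\epsilon,\delta)$, put $\bar\epsilon=\epsilon*\delta$ and $\bar\lambda=\log\frac{1-\bar\epsilon}{\bar\epsilon}$. Define
\begin{align}
\gamma(p)&=\max\big[2\bar\lambda\,\mathrm{Cov}(M,N)-I(M;N)\big],\label{eq:gamma}\\
\Phi_{\epsilon,\delta}(R)&=R_M(\epsilon,\delta)-\min_{P\in\mathcal P_\epsilon(R)}\E\gamma(P).\label{eq:Phi}
\end{align}
The maximum is over all couplings of $M\sim\Ber(\delta)$ and $N\sim\Ber(p)$. The function $\gamma$ is continuous and nonnegative. So the minimum is attained, and it is a penalty subtracted from Maurer's rate.

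Let $\beta_\epsilon$ denote the probability mass function of i.i.d.\ $\Ber(\epsilon)$ bits. For any such coupling, $\Pr\{M\ne N\}=p*\delta-2\,\mathrm{Cov}(M,N)$. Therefore
\begin{equation}\label{eq:single}
\E\log\frac{\beta_\epsilon(N)}{\beta_{\bar\epsilon}(N\oplus M)}=g(p)-2\bar\lambda\,\mathrm{Cov}(M,N),
\end{equation}
where $g$ is affine and $g(\epsilon)=R_M(\epsilon,\delta)$.

The function $\Phi=\Phi_{\epsilon,\delta}$ is nondecreasing, and mixing the laws of $P$ shows that it is concave. Also $\Phi(0)\ge0$. Indeed, $\Phi(0)=g(\epsilon)-\gamma(\epsilon)$. By \eqref{eq:single}, this is the conditional divergence $\E\log[P_{N|M}(N|M)/\beta_{\bar\epsilon}(N\oplus M)]$ under the optimal coupling.

\begin{thm}\label{t:upper}
For all $\epsilon_f,\epsilon_b\in(0,1/2)$ and $\delta_f,\delta_b\in[0,1/2)$,
\begin{equation}\label{eq:ub}
C_K\le\sup_{R>0}\frac{\Phi_b(R)+R\,\Phi_f(1/R)}{1+R}.
\end{equation}
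The right side is at most $\max\{R_M(\epsilon_f,\delta_f),R_M(\epsilon_b,\delta_b)\}$, and it is strictly smaller if these two numbers differ.
\end{thm}

\begin{IEEEproof}
Consider a sequence of protocols that achieves some key rate. By Fano's inequality, there is $\nu=o(n)$, with $\nu\ge1$, that bounds both $H(K_A|K_B)$ and $H(K_B|K_A)$.

Let $\pi_A(k,\mathbf x_f|\mathbf y_b)$ be the probability, over Alice's private randomness, that she sends $\mathbf x_f$ and outputs $k$ when she is fed $\mathbf y_b$. Define $\pi_B$ in the same way. The joint law $\mathbb P$ of keys, inputs and outputs is
\begin{equation}\label{eq:law}
\pi_A(k_A,\mathbf x_f|\mathbf y_b)\,\pi_B(k_B,\mathbf x_b|\mathbf y_f)
\prod_{t\in\{f,b\}}\beta_{\epsilon_t}(\mathbf y_t\oplus\mathbf x_t)\,\beta_{\delta_t}(\mathbf z_t\oplus\mathbf x_t).
\end{equation}
Summing over the outputs shows that $K_A$ and $K_B$ are independent given $\mathbf X=(\mathbf X_f,\mathbf X_b)$. Hence $H(K_B|\mathbf X)=H(K_B|\mathbf X,K_A)\le\nu$.

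\emph{Step 1: a law without secrecy.}
In the spirit of \cite{tw}, we compare $\mathbb P$ with a law that makes the keys independent given Eve's view. Let $\mathbb Q$ describe the same protocol when each legitimate receiver gets Eve's symbol through a BSC$(\bar\epsilon_t)$. This replaces $\beta_{\epsilon_t}(\mathbf y_t\oplus\mathbf x_t)$ in \eqref{eq:law} by $\beta_{\bar\epsilon_t}(\mathbf y_t\oplus\mathbf z_t)$.

For fixed $\mathbf z$, the result is a function of $(k_A,\mathbf x_f,\mathbf y_b)$ times a function of $(k_B,\mathbf x_b,\mathbf y_f)$. The keys are thus independent given $\mathbf Z$ under $\mathbb Q$, and
\begin{equation}\label{eq:div}
H(K_A|\mathbf Z)-\nu\le I(K_A;K_B|\mathbf Z)
\le D(\mathbb P_{K_AK_B\mathbf Z}\|\mathbb Q_{K_AK_B\mathbf Z})
\le D(\mathbb P_{K_AK_B\mathbf X\mathbf Z}\|\mathbb Q_{K_AK_B\mathbf X\mathbf Z}).
\end{equation}

Let $\mathbf N$ and $\mathbf M$ be the forward noises of Bob and Eve. Let $\mu$ be the conditional law of $\mathbf N$ given $\Omega=(K_B,\mathbf X)$. By \eqref{eq:law}, $\mu(\mathbf n)$ is proportional to $\pi_B(K_B,\mathbf X_b|\mathbf X_f\oplus\mathbf n)\beta_{\epsilon_f}(\mathbf n)$. The last divergence in \eqref{eq:div} is therefore $\Delta_f+\Delta_b$, where
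\begin{equation}\label{eq:delta}
\Delta_f=-\E\log\sum_{\mathbf n}\mu(\mathbf n)\frac{\beta_{\bar\epsilon_f}(\mathbf n\oplus\mathbf M)}{\beta_{\epsilon_f}(\mathbf n)}
\end{equation}
and $\Delta_b$ is defined symmetrically. Since Eve is passive, $\mathbf M$ is independent of $\Omega$.

\emph{Step 2: a sequential coupling.}
Fix the value of $\Omega$, and generate pairs $(\tilde M_i,\tilde N_i)$ in turn. Given the past, let $p_i$ be the probability under $\mu$ that the $i$th bit is one, given that the earlier bits are $\tilde N^{i-1}$. Draw the pair from an optimal coupling in \eqref{eq:gamma} for $p=p_i$.

Then $\tilde{\mathbf M}$ is i.i.d.\ $\Ber(\delta_f)$ and $\tilde{\mathbf N}\sim\mu$. Apply Jensen's inequality under the law of $\tilde{\mathbf N}$ given $\tilde{\mathbf M}$. It bounds the conditional value of \eqref{eq:delta} by
\[
D\big(P_{\tilde{\mathbf M}\tilde{\mathbf N}}\,\|\,\beta_{\delta_f}\times\mu\big)
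+\sum_i\E\log\frac{\beta_{\epsilon_f}(\tilde N_i)}{\beta_{\bar\epsilon_f}(\tilde N_i\oplus\tilde M_i)} .
\]
By the chain rule, the divergence is the expected sum of the mutual informations of the couplings used. By \eqref{eq:single}, the whole expression equals $\sum_i\E[g(p_i)-\gamma(p_i)]$.

Now average over $\Omega$, and put $P_i=\Pr\{N_i=1|N^{i-1},\Omega\}$. Since $\E P_i=\epsilon_f$, we obtain
\[
\Delta_f\le n_fR_M(\epsilon_f,\delta_f)-\sum_i\E\gamma(P_i),
\qquad \sum_i\E D(P_i\|\epsilon_f)=I(\mathbf N;\Omega).
\]

\emph{Step 3: counting symbols.}
The word $\mathbf X_f$ is a function of $\mathbf X_b$, Alice's private randomness and her channel noise. The last two are jointly independent of $\mathbf N$. Hence $I(\mathbf N;\mathbf X)\le n_b$, and so $I(\mathbf N;\Omega)\le n_b+\nu$. Taking $P=P_i$ for a uniformly random $i$ in \eqref{eq:Phi} gives
\[
\Delta_f\le n_f\Phi_f\Big(\frac{n_b+\nu}{n_f}\Big)\le(n_f+\nu)\Phi_f\Big(\frac{n_b+\nu}{n_f+\nu}\Big).
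\]
The second inequality holds because $\Phi_f$ is concave with $\Phi_f(0)\ge0$. If $n_f=0$, the final bound is trivial. Treating $\Delta_b$ in the same way, we get
\begin{equation}\label{eq:count}
H(K_A|\mathbf Z)\le\nu+(n_f+\nu)\Phi_f\Big(\frac{n_b+\nu}{n_f+\nu}\Big)+(n_b+\nu)\Phi_b\Big(\frac{n_f+\nu}{n_b+\nu}\Big).
\end{equation}
By secrecy, the left side is within $o(n)$ of the key length. Setting $R=(n_f+\nu)/(n_b+\nu)$ proves \eqref{eq:ub}.

\emph{Step 4: comparison with Maurer's rate.}
The weak comparison follows from $\gamma\ge0$. Suppose that $R_M(\epsilon_b,\delta_b)>R_M(\epsilon_f,\delta_f)$, which forces $\delta_b>0$. For $0<p<1$, mutual information is of second order in the covariance near independence, so $\gamma(p)>0$. A $P$ with zero penalty is thus $\{0,1\}$-valued and has $\E D(P\|\epsilon_b)=h(\epsilon_b)$.

With $R_0=h(\epsilon_b)/2$, it follows that $\Phi_b(R_0)<R_M(\epsilon_b,\delta_b)$. The ratio in \eqref{eq:ub} is a weighted average. For $R\le R_0$, both of its terms are bounded away from $R_M(\epsilon_b,\delta_b)$. For $R\ge R_0$, the forward term is so bounded and has weight at least $R_0/(1+R_0)$. The supremum is therefore strictly smaller. The other case is symmetric.
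\end{IEEEproof}

\begin{prop}\label{p:first}
For fixed $\epsilon\in(0,1/2)$, we have $\Phi_{\epsilon,\delta}(R)\le\delta\varphi_\epsilon(R)+O(\delta^2)$, uniformly in $R$.
\end{prop}

\begin{IEEEproof}
In \eqref{eq:gamma}, let $\Pr\{N=1|M=1\}$ and $\Pr\{N=1|M=0\}$ be
\[
p'=\frac{p\Lambda^2}{1-p+p\Lambda^2}\qquad\text{and}\qquad p''=p-\frac{\delta}{1-\delta}(p'-p).
\]
Since $0\le p'-p\le\Lambda^2p(1-p)$, this is a valid coupling for small $\delta$. The chi-square bound on divergence gives $D(p''\|p)=O(\delta^2)$, uniformly in $p$. Furthermore,
\[
\mathrm{Cov}(M,N)=\delta(p'-p),\qquad D(p'\|p)=(2p'-1)\log\Lambda+\chi(p),\qquad\bar\lambda=\log\Lambda+O(\delta).
\]
As $I(M;N)=\delta D(p'\|p)+(1-\delta)D(p''\|p)$, we find
\[
\gamma(p)\ge\delta\big[(1-2p)\log\Lambda-\chi(p)\big]-O(\delta^2).
\]
For $P\in\mathcal P_\epsilon(R)$ this gives $\E\gamma(P)\ge\delta[d_\epsilon-\varphi_\epsilon(R)]-O(\delta^2)$. It remains to substitute in \eqref{eq:Phi}.
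\end{IEEEproof}

Theorem \ref{t:upper}, Proposition \ref{p:first} and the bound $\varphi_f\le d_f$ give
\[
\limsup_{\delta\to0}\frac{C_K}{\delta}\le\sup_{R>0}\frac{\alpha_b\varphi_b(R)+\alpha_fd_fR}{1+R}.
\]
For $R\ge h(\epsilon_b)$ we have $\varphi_b(R)=d_b$, and the ratio is nonincreasing there because $\alpha_bd_b\ge\alpha_fd_f$. The supremum thus equals $\overline\Gamma$. This completes the proof of Theorem \ref{t:main}.

\section{The Loss Caused by Separation}\label{s:sep}

For $0<C\le1$, let $C_{\rm sep}(C)$ be the secret-key capacity when the forward channel is replaced by an error-free public link on which each bit costs $1/C$ channel uses. The protocol is otherwise arbitrary. Channel coding on the forward BSC corresponds to $C=C_{AB}$, and a noiseless forward channel corresponds to $C=1$.

\begin{corol}\label{c:sep}
Fix $\epsilon_f,\epsilon_b\in(0,1/2)$ and let $\delta_f=0$. Then
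\begin{equation}\label{eq:free}
\lim_{\delta_b\to0}\frac{C_S}{\delta_b}=\lim_{\delta_b\to0}\frac{C_{\rm sep}(1)}{\delta_b}=\max_{R\ge0}\frac{\varphi_b(R)}{1+R}\ge\frac{d_b}{1+h(\epsilon_b)},
\end{equation}
whereas
\begin{equation}\label{eq:sep}
\limsup_{\delta_b\to0}\frac{C_{\rm sep}(C_{AB})}{\delta_b}\le\max_{R\ge0}\frac{\varphi_b(R)}{1+R/C_{AB}}\le\tfrac14(\Lambda_b^2-1)^2C_{AB}.
\end{equation}
The maximum in \eqref{eq:sep} is strictly below that in \eqref{eq:free}. Their ratio tends to zero as $\epsilon_f\to1/2$.
\end{corol}

\begin{IEEEproof}
Repeat Steps 1--3 in the proof of Theorem \ref{t:upper}, with $n_f$ the number of bits sent on the public link, and leave this link unchanged under $\mathbb Q$. The keys remain independent given $\mathbf Z$ under $\mathbb Q$, and now $\Delta_f=0$. So \eqref{eq:count} holds without its forward term. Since $n=n_b+n_f/C$,
\[
C_{\rm sep}(C)\le\sup_{R>0}\frac{\Phi_b(R)}{1+R/C}.
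\]
With Propositions \ref{p:first} and \ref{p:phi}, this gives \eqref{eq:sep} and the upper bound on $C_{\rm sep}(1)$. Bob can add noise to a noiseless link, so $C_{\rm sep}(1)\ge C_S$. Theorem \ref{t:main} with $\alpha_f=0$ now gives \eqref{eq:free}. Finally, the maximum in \eqref{eq:sep} is attained at some $R>0$, and $C_{AB}<1$. This proves strictness.
\end{IEEEproof}

Suppose that $\delta_f\le\epsilon_f$ and $\delta_b\le\epsilon_b$. The rates of \cite{aw} are then those of separated protocols, in one of the two orientations. The same is true of \cite[Theorem 1]{asn}, whose wiretap term for the second channel vanishes in this case.

Now take identical directions, with $\epsilon_f=\epsilon_b=\epsilon$ and $\delta_f=\delta_b=\delta$. By \eqref{eq:sep}, the coefficient of $\delta$ in these earlier rates is $O((1-2\epsilon)^4)$ as $\epsilon\to1/2$. By Theorem \ref{t:main}, the limit points of $C_S/\delta$ lie between $d_\epsilon/2$ and $d_\epsilon$, so they are of order $(1-2\epsilon)^2$.

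\textbf{Numerical values.}
Table \ref{tab:num} lists coefficients of $\delta$ for identical directions. The lower values in the last two columns come from $R=h(\epsilon)$ in \eqref{eq:low}.

\begin{table}[h]
\caption{Coefficient of $\delta$ as $\delta\to0$, for identical directions.}\label{tab:num}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$\epsilon$ & $0.02$ & $0.10$ & $0.30$ & $0.45$\\
\hline\hline
Scheme of \cite{aw} & $2.49$ & $0.88$ & $0.052$ & $0.00021$\\
\hline
Secrecy capacity & $5.39$ & $2.54$ & between $0.294$ and $0.489$ & between $0.0146$ and $0.0290$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{s:concl}

Against a nearly noiseless eavesdropper, a public BSC of any positive capacity is worth one error-free public bit per use, to first order. Channel coding gives up this advantage, because it leaves the receiver with nothing hidden from an observer of the input. When both directions are noisy for Eve and \eqref{eq:cond} holds, the same symbols can carry the discussion and also generate secrecy. The resulting rate meets our upper bound to first order.

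Two limitations remain. First, the frames are very long, since the kernel waits for exponentially rare noise patterns. Our proof therefore gives a gain only for extremely small $\delta$, and we have not determined the capacity at any fixed $\delta>0$. Second, when $\alpha_f>0$ and \eqref{eq:cond} fails, the two bounds in Theorem \ref{t:main} may differ, by a factor below two. The open point is whether the noise on symbols that Bob cannot decode can be turned into key without a fully decodable reply.

\appendices

\section{Proof of Proposition \ref{p:phi}}\label{a:phi}

The triple $(\E P,\E D(P\|\epsilon),\E\chi(P))$ ranges over the convex hull of a compact curve in $\mathbb R^3$. The maximum is thus attained, and by Carath\'eodory's theorem four values of $P$ suffice. Mixing laws shows that $\varphi_\epsilon$ is concave.

The function $\chi$ is convex, with $\chi(0)=\log\Lambda$, $\chi(1)=-\log\Lambda$ and $\chi(\epsilon)=0$. Hence $\E\chi(P)\le d_\epsilon$. Equality holds for $P\sim\Ber(\epsilon)$, which has $\E D(P\|\epsilon)=h(\epsilon)$. Mixing this law with the constant $\epsilon$ gives the lower bound.

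In natural units, $\chi''\le(\Lambda^2-1)^2$ on $[0,1]$, and Pinsker's inequality gives $2(p-\epsilon)^2\le D(p\|\epsilon)$. Taylor's formula at $\epsilon$ yields
\[
\E\chi(P)\le\tfrac14(\Lambda^2-1)^2\,\E D(P\|\epsilon),
\]
and this inequality does not depend on the units. It also gives continuity at $R=0$. Continuity elsewhere follows from concavity.\hfill$\Box$

\section{Proof of Proposition \ref{p:quant}}\label{a:quant}

Write $\epsilon=\epsilon_b$. Let $P$ be a finitely valued maximizer in \eqref{eq:phi}, and let $N\sim\Ber(P)$ given $P$. Then $N\sim\Ber(\epsilon)$ and $I(N;P)\le R$. Consider the tangent
\[
u(x,p)=\chi(p)+\chi'(p)(x-p).
\]
It is bounded on $[0,1]^2$ and affine in $x$. It satisfies $u(x,p)\le\chi(x)$ and $\E u(N,P)=\varphi_b(R)$.

Apply the rate-distortion theorem, taking a constant minus $u$ as the distortion. For all large $\ell$, there are an index $\Theta=\Theta(\mathbf N)$ with at most $2^{\ell(R+\eta/2)}$ values and reproductions $\hat p_i(\Theta)$ such that
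\begin{equation}\label{eq:rd}
\sum_{i=1}^\ell\E u(N_i,\hat p_i(\Theta))\ge\ell\big(\varphi_b(R)-\eta/2\big).
\end{equation}

Put $m=\lfloor\ell(R+\eta)\rfloor$. Partition $[0,1)$ into intervals whose lengths are the probabilities of the values of $\Theta$. The map $\psi$ picks a uniform point in the interval of $\Theta$ and outputs its first $m$ binary digits. Then $W=\psi(\mathbf N)$ is exactly uniform.

At most $2^{\ell(R+\eta/2)}$ of the $2^m$ dyadic intervals contain a boundary of the partition. Some function $\hat\Theta(W)$ therefore equals $\Theta$ with probability tending to one as $\ell\to\infty$.

Let $p_i(w)=\Pr\{N_i=1|W=w\}$. The ratio $\beta_\epsilon(\mathbf n\oplus\mathbf e_i)/\beta_\epsilon(\mathbf n)$ equals $\Lambda$ if $n_i=1$ and $1/\Lambda$ otherwise. Hence
\[
\frac{Q_i(w)}{Q_0(w)}=p_i(w)\Lambda+\frac{1-p_i(w)}{\Lambda}>0 .
\]
It follows that
\[
D(Q_0\|Q_i)=\E\chi(p_i(W))\ge\E u\big(p_i(W),\hat p_i(\hat\Theta)\big)=\E u\big(N_i,\hat p_i(\hat\Theta)\big).
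\]
Since $u$ is bounded, replacing $\Theta$ by $\hat\Theta$ changes the sum in \eqref{eq:rd} by $o(\ell)$. The claim follows for large $\ell$.\hfill$\Box$

\end{document}
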